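# No Algorithm Approximates the Problem-Dependent Proximal Threshold of the Linearized Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized augmented Lagrangian method (ALM) with dual step size $\gamma\in(0,2)$ converges on every convex problem with a saddle point when its proximal parameter exceeds $(2+\gamma)/4$. This bound is optimal in the worst case, but an individual problem may tolerate a much smaller parameter. We ask whether the threshold of a given problem, above which the method converges from every starting point in exact arithmetic, can be estimated from its data. We prove that it cannot, even for piecewise linear objectives on polytopes with rational data. For every rational $\gamma$ and every small $\varepsilon>0$, no algorithm distinguishes problems with threshold at most $\varepsilon$ from problems with threshold at least $(2+\gamma)/4-\varepsilon$. Thus no computable estimate has a smaller worst-case error than a constant guess. The proof constructs problems on which the method converges for all parameters above $\varepsilon$ with at most one exception. This exception occurs exactly when a given Turing machine has a configuration from which it never halts.

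**Keywords:** Convex programming, augmented Lagrangian method, indefinite proximal regularization, step size, undecidability

## 1 Introduction

This paper concerns the linearly constrained convex program
$$\min\{\theta(x)\mid \mathcal Ax=b,\ x\in\mathcal X\},\tag{1.1}$$
where $\mathcal A\ne0$. Its augmented Lagrangian is $\mathcal L_\beta(x,\lambda)=\theta(x)-\lambda^T(\mathcal Ax-b)+\frac\beta2\|\mathcal Ax-b\|^2$. The linearized ALM with proximal parameter $\tau>0$ and dual step size $\gamma\in(0,2)$ is
$$\begin{cases}x^{k+1}=\arg\min\{\mathcal L_\beta(x,\lambda^k)+\frac12\|x-x^k\|^2_{\mathcal D_0}\mid x\in\mathcal X\},\\ \lambda^{k+1}=\lambda^k-\gamma\beta(\mathcal Ax^{k+1}-b),\end{cases}\tag{1.2}$$
where $\mathcal D_0=\tau\beta\|\mathcal A^T\mathcal A\|I-\beta\mathcal A^T\mathcal A$. A smaller $\tau$ gives a longer primal step, and $\mathcal D_0$ is not positive semidefinite when $\tau<1$. We fix $\beta=1$. We say that (1.2) *converges globally* if it converges to a saddle point from every $(x^0,\lambda^0)$. Put
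$$\bar\tau=(2+\gamma)/4.$$

He, Ma and Yuan [6, Theorem 3.6] proved global convergence whenever a saddle point exists and $\mathcal D_0+(1-\tau')\beta\mathcal A^T\mathcal A\succ0$ for some $\tau'\in(\bar\tau,1)$. This covers (1.2) for every $\tau>\bar\tau$. They also showed that the method can diverge on $\min\{0\mid x=0\}$ when $\tau<\bar\tau$.

For $\gamma=1$, the scheme is the primal-dual hybrid gradient method with normalized step size product $1/\tau$. The resulting bound $4/3$ and its extensions are studied in [1, 8, 9, 13]. In particular, [9] relaxes the bound when $\theta$ is strongly convex.

The sharpness results in these works concern the worst problem in a class. A user has one problem, and the relevant quantity is its own threshold
$$\tau_{\rm opt}=\inf\{t>0\mid \text{(1.2) converges globally for all }\tau>t\}\in[0,\bar\tau].\tag{1.3}$$
*How well can $\tau_{\rm opt}$ be estimated from the data?* We show that in the worst case no algorithm, however slow, can narrow the interval $[0,\bar\tau]$. In this sense the bound of [6] remains optimal even among bounds that are computed from the problem.

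The closest earlier results are those of Blondel et al. [2, 3], who proved that global convergence is undecidable for piecewise affine and saturated linear systems. From them we take the reduction from Hooper's theorem [7], with a planar encoding of the kind introduced by Moore [10]. Their results do not apply to (1.2), whose linear part is prescribed and whose only nonlinearity is a proximal map. Moreover, undecidability at one value of $\tau$ says nothing about approximating (1.3), since that value could be the threshold in both cases. We have to control every trajectory over almost the whole range of $\tau$.

Two further ideas are borrowed. Prescribing trajectories by convex interpolation is used in [4] to find cycles of first-order methods. Letting a large clock drive smaller units is used in [12] to compute with symmetric neural networks. Our negative result contrasts with [11], where behavior over finitely many iterations is verified exactly.

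Section 2 collects preliminaries, and Section 3 states the results. Section 4 shows how to compute with the multiplier, and Section 5 proves the key theorem. Section 6 concludes.

## 2 Preliminaries

A function is *polyhedral* if it is a maximum of finitely many affine functions with rational coefficients. We call (1.1) *polyhedral* if it is feasible, $\theta$ is polyhedral, $\mathcal X$ is a rational polytope, and $\mathcal A,b$ are rational. Such a problem is equivalent to a linear program and has a saddle point.

### 2.1 Characterization of the iterates

We shall take $\mathcal A=(I_{n-1},0)$ and $b=0$. On the first $n-1$ coordinates, (1.2) then reads
$$\xi^k=\lambda^{k-1}-(1-\tau)x^{k-1}-\tau x^k,\qquad \lambda^k=\lambda^{k-1}-\gamma x^k,\tag{2.1}$$
where $\xi^k$ is the corresponding part of an element of $\partial\theta(x^k)+N_{\mathcal X}(x^k)$. The recursion (2.1) is linear and acts coordinatewise, so we may apply it to any group of coordinates. For $0<\tau\le\bar\tau$, define
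$$\eta=2(\bar\tau-\tau)\in[0,2),\quad \sigma^k=x^k+x^{k-1},\quad \mu^k=\lambda^k+\tfrac\gamma2x^k,\quad E^k=\tfrac1\gamma\|\mu^k\|^2-\tfrac\eta2\|x^k\|^2.$$
Then (2.1) becomes
$$\xi^k=\mu^{k-1}-\bar\tau\sigma^k+\tfrac\eta2(x^k-x^{k-1}),\qquad \mu^k=\mu^{k-1}-\tfrac\gamma2\sigma^k.\tag{2.2}$$

### 2.2 A basic lemma

Part (b) below is an analogue of the energy argument for synchronous symmetric networks [5].

**Lemma 2.1** *Let (2.1) hold with $0<\tau\le\bar\tau$.*

*(a) If $c>0$ and $\langle\xi^k,x^k\rangle\ge2\|x^k\|^2+c\|x^k\|$ for $j<k\le j'$, then*
$$c\sum_{j<k\le j'}\|x^k\|\le\tfrac1{2\gamma}\|\lambda^j\|^2+\tfrac12\|x^j\|^2.$$

*(b) If $g$ is even and convex and $\xi^k-f^k\in\partial g(x^k)$, then*
$$g(x^k)+E^k\le g(x^{k-1})+E^{k-1}-\tfrac14\|\sigma^k\|^2+\|f^k\|^2.$$

*(c) If $\{(x^k,\lambda^k)\}$ is bounded, so are the partial sums of $\sum(-1)^k(\xi^k-\eta x^k)$.*

**Proof.** From (2.1) and (2.2) we obtain
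$$\langle\xi^k,x^k\rangle=\tfrac1{2\gamma}(\|\lambda^{k-1}\|^2-\|\lambda^k\|^2)+(\tfrac\gamma2-\tau)\|x^k\|^2-(1-\tau)\langle x^k,x^{k-1}\rangle,\tag{2.3}$$
$$\langle\xi^k,\sigma^k\rangle=E^{k-1}-E^k-\tfrac12\|\sigma^k\|^2.\tag{2.4}$$
For (a), sum (2.3) and use Young's inequality and $(\frac\gamma2-\tau)+(1-\tau)=\eta<2$. For (b), combine (2.4) with $\langle\xi^k-f^k,\sigma^k\rangle\ge g(x^k)-g(-x^{k-1})$. For (c), use (2.2) and note that the alternating sum of $\mu^k=(\lambda^k+\lambda^{k-1})/2$ telescopes. □

### 2.3 Turing machines

A configuration of a Turing machine $\mathcal M$ consists of a state $q$ and an arbitrary tape $(a_j)_{j\in\mathbb Z}$, with the head at $0$. The machine is *mortal* if it halts from every configuration, and *immortal* otherwise. Hooper [7] proved that no algorithm decides mortality.

Let the states be integers, let the alphabet be $\{0,\dots,s-1\}$, and put $B=4s$. Suppose that in state $q$, reading $a_0$, the machine writes $a'$ and enters state $q'$. For every symbol $a_{-1}$ and all $|f|,|f'|\le\frac14$, define
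$$\Phi(Bq+a_{-1}+f,\ a_0+f')=\begin{cases}\big(Bq'+a'+\frac{a_{-1}+f}B,\ Bf'\big)&\text{for a right move},\\[1mm] \big(Bq'+Bf,\ a_{-1}+\frac{a'+f'}B\big)&\text{for a left move}.\end{cases}$$
Thus $\Phi$ is defined on finitely many squares of radius $\frac14$ with integer centers.

**Lemma 2.2** *$\Phi$ has an infinite orbit if and only if $\mathcal M$ is immortal.*

**Proof.** An infinite computation gives an infinite orbit through $f=\sum_{j\ge1}a_{-1-j}B^{-j}$ and $f'=\sum_{j\ge1}a_jB^{-j}$.

Conversely, assign an infinite word to each $f\in[-\frac14,\frac14]$. If $|Bf-a|\le\frac14$ for a symbol $a$, the word is $a$ followed by the word of $Bf-a$. Otherwise it is $00\cdots$. This assigns a configuration to every point of the domain. Since $B=4s$, the inequality $|Bq'+Bf-Bq''-a|\le\frac14$ forces $q''=q'$. Hence, if a point and its image both lie in the domain, their configurations are consecutive. □

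## 3 Inapproximability of the threshold (1.3)

### 3.1 The key theorem

**Theorem 3.1** *Fix rational numbers $\gamma\in(0,2)$ and $0<\tau_1<\tau_*<\bar\tau$. There are a dimension $n$ and an algorithm that converts each Turing machine $\mathcal M$ into a polyhedral problem (1.1), with $\mathcal A=(I_{n-1},0)$ and $b=0$, such that:*

*(a) the method (1.2) converges globally for every $\tau\ge\tau_1$ with $\tau\ne\tau_*$;*

*(b) it converges globally for $\tau=\tau_*$ if and only if $\mathcal M$ is mortal.*

In particular, increasing the proximal parameter from almost $0$ to almost $\bar\tau$ can destroy global convergence.

### 3.2 Consequences

**Corollary 3.2** *Fix a rational $\gamma\in(0,2)$ and $0<\varepsilon<\bar\tau/2$. On polyhedral problems:*

*(a) no algorithm distinguishes $\tau_{\rm opt}\le\varepsilon$ from $\tau_{\rm opt}\ge\bar\tau-\varepsilon$;*

*(b) no algorithm always estimates $\tau_{\rm opt}$ with error at most $\bar\tau/2-\varepsilon$, whereas the constant guess $\bar\tau/2$ has error at most $\bar\tau/2$;*

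*(c) every algorithm that always terminates with a rational upper bound for $\tau_{\rm opt}$ returns at least $\bar\tau-\varepsilon$ on some problem with $\tau_{\rm opt}\le\varepsilon$.*

**Proof.** Apply Theorem 3.1 with $\tau_1<\varepsilon$ and $\tau_*>\bar\tau-\varepsilon$. Mortal machines give $\tau_{\rm opt}\le\tau_1$, and immortal machines give $\tau_{\rm opt}=\tau_*$. An algorithm contradicting any of the three assertions would therefore decide mortality. □

The rest of the paper proves Theorem 3.1. We write $\eta_*=2(\bar\tau-\tau_*)>0$.

## 4 Computing with the multiplier

We store data in the multiplier and manipulate it by restricting the pairs (iterate, subgradient). In this section the iterate is denoted by $w$, and $\tau=\tau_*$ unless stated otherwise.

### 4.1 Gates

A *gate* in $\mathbb R^d$ is a finite family of triples $(U,V,e)$, where $U,V$ are nonempty rational polytopes, the sets $U$ are disjoint, and $e\in\mathbb Q$. We require polyhedral functions $\varphi\le\psi$ of $(w,y)\in\mathbb R^d\times\mathbb R$ such that:

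- $\varphi(w,y)=\psi(w,y)$ exactly when $w$ lies in one of the sets $U$, and then $\partial\varphi(w,y)=V\times\partial|y-e|$;
- $\varphi-|y|$ and $\psi-|y|$ are bounded, uniformly in $y$, when $w$ is bounded.

A pair $(w,\xi)\in U\times V$ *passes* the gate with *output* $e$.

**Lemma 4.1** *(a) A single triple with $(U-U)\perp(V-V)$ is a gate.*

*(b) Let finitely many rational points $p_t$, polytopes $V_t$ and numbers $c_t$ satisfy*
$$c_t+\langle\xi,p_s-p_t\rangle<c_s\qquad(s\ne t,\ \xi\in V_t).\tag{4.1}$$
*Let $\Gamma_t$ be gates in $\mathbb R^d$. For every large integer $M$, the triples $(\{Mp_t\}\times U,\ MV_t\times V,\ e)$ with $(U,V,e)\in\Gamma_t$ form a gate.*

**Proof.** (a) Fix a vertex $w_0$ of $U$. Take $\varphi=\max_{\xi\in V}\langle\xi,w-w_0\rangle+|y-e|$ and $\psi=\varphi+\operatorname{dist}_\infty(w,U)$.

(b) Put $l_t(p)=M^2c_t+M\max_{\xi\in V_t}\langle\xi,p-Mp_t\rangle$ and
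$$\varphi=\max_t\{l_t(p)+\varphi_t(w,y)\},\qquad \psi=\max_t\{l_t(p)+\|p-Mp_t\|_\infty+\psi_t(w,y)\}.$$
If $\varphi=\psi$, any index $t$ attaining the first maximum satisfies $p=Mp_t$ and $\varphi_t=\psi_t$. Conversely, at such a point, (4.1) makes the term $t$ exceed all others in both maxima by a quantity of order $M^2$, uniformly in $y$. Hence $\varphi=\psi$ there, and $\partial\varphi=MV_t\times\partial\varphi_t$. □

### 4.2 Programs

We use up to four *register* coordinates and $m$ *scratch* coordinates, where $m$ is fixed in the next proof. A *program* is a finite list of gates, the last of which forces $w=0$. A *run* is a solution of (2.1) with $w^0=0$ whose $k$-th pair $(w^k,\xi^k)$ passes the $k$-th gate. By monotonicity of $\partial_w\varphi$, there is at most one run from each $\lambda^0$.

A program *computes* a map $\Psi$ with bounded domain if a run exists exactly when $\lambda^0=(\nu,0)$ with $\nu\in\operatorname{dom}\Psi$, and this run ends with multiplier $(\Psi(\nu),0)$. Concatenating programs composes their maps. A program can be padded with *idle* gates $(\{0\},[-C,C]^d,0)$ for large $C$.

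The next lemma is where the condition $\tau_*<\bar\tau$ first enters.

**Lemma 4.2** *There is an $m$, depending only on $\gamma$ and $\tau_*$, such that every map $\nu\mapsto(\alpha_i\nu_i+\alpha_i')_i$ on a rational box, with rational coefficients and $\alpha_i>0$, is computed by a program with zero outputs.*

**Proof.** An initial gate $(\{0\},\text{box}\times\{0\},0)$ enforces the domain. A gate $(\{w_0\},[-C,C]^d,0)$ followed by an idle gate translates the multiplier by $-\gamma w_0$. It remains to multiply one register by a rational $\alpha$ near $1$, because products of such numbers give all positive rationals.

For a scalar solution of (2.1) with $w^0=0$, call $(\xi^kw^k)_{k=1}^N$ its *defect*. Call the solution *closed* if $\lambda^0=\lambda^N=0$. Let $N$ be large and even. By (2.3), the closed solutions $w=(1,-1,\dots,1,-1)$ and $w=(1,\dots,1,-1,\dots,-1)$ have defects with respective sums
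$$N\eta_*-(1-\tau)>0,\qquad -N(1-\tfrac\gamma2)+3(1-\tau)<0.$$

The defects of closed rational solutions also span $\mathbb R^N$. To see this, regard $\lambda^1,\dots,\lambda^{N-1}$ as free variables and set $\lambda^{-1}=0$. Then
$$\gamma^2\xi^kw^k=(\lambda^{k-1}-\lambda^k)\big(\tau\lambda^k+(1+\gamma-2\tau)\lambda^{k-1}-(1-\tau)\lambda^{k-2}\big).$$
For $3\le k<N$, only the $k$-th form contains $\lambda^k\lambda^{k-2}$. Among the remaining forms $k=1,2,N$, only the last contains $\lambda^{N-1}\lambda^{N-2}$, only the second contains $(\lambda^2)^2$, and the first is nonzero. So the $N$ forms are linearly independent.

Consequently, finitely many closed rational solutions have defects generating a cone $\mathcal C$ whose interior contains rational vectors $c$ with $\sum c_k$ of either sign. Let $m$ be four times the number of these solutions.

For such a $c$ and small rational $t>0$, the solution with $\lambda^0=1$ and $w=-tc$ has defect $-tc+O(t^2)\in-\mathcal C$. It ends with $\lambda^N=1+\gamma t\sum c_k$, which can be any rational $\alpha\neq1$ near $1$. A nonnegative rational combination of the generators cancels this defect. Write each weight as a sum of four rational squares, and put the correspondingly scaled closed solutions in the scratch coordinates. We obtain a rational vector solution that takes the multiplier $(1,0)$ to $(\alpha,0)$ and has $\xi^k\perp w^k$ for every $k$.

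Now use the gates $U=[-C,C]w^k$, $V=(w^k)^\perp\cap[-C,C]^d$, followed by an idle gate. By linearity, for large $C$ they multiply the chosen register by $\alpha$ and preserve the others. □

**Lemma 4.3** *Let $t$ range over a finite set of integers, and let the programs $\Pi_t$ compute maps $\Psi_t$. For some rational $s$, a program with one more register computes*
$$(r,\nu)\mapsto(r-st,\Psi_t(\nu)),\qquad |r-t|\le\tfrac14,\quad\nu\in\operatorname{dom}\Psi_t.$$
*Its outputs are those of $\Pi_t$, delayed by a fixed number of steps and padded with zeros.*

**Proof.** Pad the programs to a common length $N$, and take a rational $\epsilon>0$ with $2N\epsilon\max|t|\le\frac1{20}$. Suppose the new coordinate starts with multiplier $r$ and equals $\epsilon t$ for $N$ steps. Then its subgradient is $\xi^k=r-\epsilon t\,d_k$, where $d_1=\tau$ and $d_k=1+\gamma(k-1)$ for $k\ge2$.

Combine the $k$-th gates by Lemma 4.1(b), using a common $M$ for all $k$ and
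$$p_t=\epsilon t,\qquad c_t=\epsilon t^2/2,\qquad V_t=[t-\tfrac14,t+\tfrac14]-\epsilon t\,d_k.$$
Condition (4.1) holds because $|\xi-t|<\frac12$ on $V_t$.

Consider a run in which the new multiplier starts at $Mr$, and let $t_k$ be the branch used at step $k$. Then $|\xi^k/M-r|\le\frac1{20}$, so $|r-t_k|<\frac12$. Hence all $t_k$ equal one integer $t$, and the new coordinate passes exactly when $|r-t|\le\frac14$. Finally, append an idle gate, and use Lemma 4.2 to multiply the new register by $M$ beforehand and by $1/M$ afterwards. This gives $s=\gamma N\epsilon$. □

### 4.3 A clock

The objective in (1.1) does not change with time, so the iterates themselves must select the current gate.

**Lemma 4.4** *For every large even $P$, (2.1) has a rational $P$-periodic solution $(\hat w_j,\hat\xi_j,\hat\lambda_j)$ in $\mathbb R^5$ such that, with indices modulo $P$:*

*(a) $\langle\hat\xi_j,\hat w_i-\hat w_j\rangle<0$ whenever $i\neq j$ have the same parity;*

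*(b) if $(\hat w_{j_k},\hat\xi_{j_k})_{k\ge0}$ satisfies (2.1) for some $\tau$ and some multipliers, and the $j_k$ alternate in parity, then $\tau=\tau_*$ and $j_{k+1}=j_k+1$ for $k\ge1$.*

**Proof.** For complex $\zeta\ne0,1$, a solution of (2.1) is $w^j=\zeta^j$, $\xi^j=-H(\zeta)\zeta^j$, where $H(\zeta)=\frac\gamma{\zeta-1}+\tau+\frac{1-\tau}\zeta$. On the unit circle, $\operatorname{Re}H$ is bounded, $H(-1)=-\eta_*$, and
$$\operatorname{Im}H(e^{i\omega})=-\tfrac\gamma2\cot\tfrac\omega2-(1-\tau)\sin\omega.$$
Take $\zeta=e^{2\pi i/P}$ and $r^2=-\operatorname{Im}H(-\zeta)/\operatorname{Im}H(\zeta)>0$. The number $G=-r^2H(\zeta)-H(-\zeta)$ is real. As $P\to\infty$, we have $r\to0$ and hence $G\to\eta_*$. For $\hat w_j=(r\zeta^j,(-\zeta)^j)\in\mathbb C^2=\mathbb R^4$ and even $i-j$,
$$\langle\hat\xi_j,\hat w_i\rangle=G\cos\big(2\pi(i-j)/P\big).$$
This proves (a).

Add a fifth coordinate with $\hat w_j=(-1)^j$ and $\hat\xi_j=\eta_*(-1)^j$. It does not affect (a), and by (2.2) it forces $\tau=\tau_*$ in (b). If $i,j,l$ are consecutive indices in (b), eliminating the multipliers then gives
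$$\hat\lambda_{l-1}-\hat\lambda_j+(1-\tau)(\hat w_j-\hat w_{l-1}-\hat w_i+\hat w_{j-1})=0.$$
Substitute $\hat w_j=(\hat\lambda_{j-1}-\hat\lambda_j)/\gamma$. If $l\neq j+1$, the coefficient of $\hat\lambda_j$ is at most $-1$, so this is a nontrivial linear relation. Every periodic choice of the $\hat\lambda_j$ determines a solution of (2.1). We may therefore perturb their first four coordinates to rational values that preserve (a) and violate all these finitely many relations. □

**Theorem 4.5** *Given $\mathcal M$ and positive integers $N_0,\kappa$, one can construct gates $\Gamma_+,\Gamma_-$ in $\mathbb R^{9+m}$ and an even integer $P$ such that:*

*(a) If an infinite solution of (2.1), for some $\tau$, passes $\Gamma_+$ and $\Gamma_-$ alternately, then $\tau=\tau_*$ and $\mathcal M$ is immortal.*

*(b) Let $\mathcal M$ be immortal and $\tau=\tau_*$. For any $t_0,t_1,\ldots\in\{-1,0,1\}$, some solution passes $\Gamma_+$ at even steps and $\Gamma_-$ at odd steps. In its $i$-th block of $P$ steps, the outputs vanish except at $N_0$ fixed consecutive positions, where they are*
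$$t_i(-1)^j\kappa,\qquad j=1,\dots,N_0.\tag{4.2}$$

**Proof.** Extend $\Phi$ to a third register by $\nu_3\mapsto5(\nu_3-t)$ for $|\nu_3-t|\le\frac14$, $t\in\{-1,0,1\}$. Label the cubes in the domain of the extended map by distinct integers. Use a fourth register with $|\nu_4|\le\frac14$, and concatenate three programs.

1. By three nested applications of Lemma 4.3, add the label of the current cube to $\nu_4$. This translates $(\nu_1,\nu_2,\nu_3)$ by a vector depending only on the label.
2. Branch on $\nu_4$. In each branch, produce the outputs (4.2) with otherwise idle gates. Then use Lemma 4.2 to undo the translation and apply the affine map of that cube.
3. Multiply $\nu_4$ by a small constant to restore $|\nu_4|\le\frac14$.

Pad the result to a large even length $P$. Apply Lemma 4.1(b) to its gates, with $p_j=\hat w_j$, $V_j=\{\hat\xi_j\}$, $c_j=0$ and a common $M$. The even indices give $\Gamma_+$, and the odd indices give $\Gamma_-$.

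By Lemma 4.4(b), a solution as in (a) has $\tau=\tau_*$ and eventually consists of successive runs of the program. So $\Phi$ has an infinite orbit, and Lemma 2.2 applies. For (b), start on an infinite orbit of $\Phi$, with $\nu_3=\sum_it_i5^{-i}$ and $\nu_4=0$. □

## 5 Proof of the key theorem

We add four variables to $w$.

- A *monitor* $z\in\mathbb R^2$ switches the gates on. It can keep doing so only if the computation becomes exact.
- A *cell* $(y,u)$ answers the output (4.2) with a long burst of oscillation and then returns to rest.
- A slow variable $v$ is pushed up by bursts and otherwise decreases. Once it has dropped far enough, everything converges.

In this section, the constants in $O(\cdot)$ depend only on $\gamma,\tau_1,\tau_*$.

### 5.1 The problem

Lemmas 5.2 and 5.3 below specify rational constants $\bar u,N_0,\kappa,c_1$ depending only on $\gamma,\tau_1,\tau_*$. Take the gates of Theorem 4.5, with functions $\varphi_\pm,\psi_\pm$. Choose a rational box $W=[-C_w,C_w]^{9+m}$ containing all their sets $U$ in its interior, and put $K=2C_w+1$. Let the integer $B_0$ bound $K\|w\|_1$, $|\varphi_\pm-|y||$ and $|\psi_\pm-|y||$ on $W\times\mathbb R$. With $L=16(2B_0+3)$, define
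$$h(z)=\max\{\tfrac34,\ 2|z_1|-\tfrac54,\ 12|z_2|\},$$
$$\Theta=\max\big\{L(h(z)+2-2v)+K\|w\|_1+|y|,\ \ \varphi_\pm(w,y)\pm(Lz_1+z_2),\ \ \psi_\pm(w,y)\pm Lz_1\big\}.$$
The maximum has five entries. The variable of our problem is $x=(Rz,\,w,\,y,\,\delta(u-\bar u),\,Sv)$, and the polytope $\mathcal X$ is given by
$$z\in[-2,2]^2,\qquad w\in W,\qquad |y|\le u\le Y,\qquad 0\le v\le1.$$
The objective is
$$\begin{aligned}\theta={}&R^2\eta_*\max\{|z_1|,|z_1-z_2|\}+5R^2(\|z\|_1-12v)_++|z_1-z_2|+\Theta\\&+K_0v+K_1\big(|y|-\ell(1+v)\big)_++3\delta^2Y|u-\bar u|,\end{aligned}\tag{5.1}$$
where $K_0=60R^2+2L+1$ and $\ell=c_1Y$. The constraint $\mathcal Ax=0$ involves all coordinates except the last.

The integers
$$R,\quad K_1,\quad Y,\quad 1/\delta,\quad S\tag{5.2}$$
are chosen large, in this order. Each requirement below compares one of them with a computable function of earlier data and fixed constants. The rational objects in Section 4 satisfy finite decidable conditions and can be found by search. Hence the construction is effective, and $n=14+m$.

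Call a step *ordinary* if only the first entry of $\Theta$ attains the maximum at the new iterate, and *special* otherwise. Put $\mathcal N=[\frac12,\frac32]\times[-\frac14,\frac14]$. The choices of $h$ and $L$ give the following facts.

**(F1)** At a special step, $z\in\pm\mathcal N$ and $v>\frac23$. Indeed, otherwise $h(z)+2-2v\ge|z_1|+\frac14$.

**(F2)** The two entries whose sign is opposite to that of $z_1$ never attain the maximum.

**(F3)** If $1\le|z_1|\le\frac98$, $z_2=0$ and $v\ge\frac{31}{32}$, the first entry does not attain the maximum.

Finally, the constrained part $x'$ of $x$ ranges over a polytope containing a ball of some radius $r>0$ about $0$. Compare $x'^k$ with $r\lambda^{k-1}/\|\lambda^{k-1}\|$ in the subproblem, keeping $v^k$ fixed. For $k\ge2$ this gives $\langle\lambda^{k-1},x'^k\rangle\ge r\|\lambda^{k-1}\|-C$, and thus $\|\lambda^k\|^2\le\|\lambda^{k-1}\|^2-2\gamma r\|\lambda^{k-1}\|+C'$. Consequently,
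$$\|\lambda^k\|\le\Lambda\quad\text{for all large }k,\tag{5.3}$$
where $\Lambda$ is computable and independent of $S$, of $\tau\le\bar\tau$ and of the starting point.

### 5.2 The monitor

**Lemma 5.1** *Let $R^2/L$ be sufficiently large and $\tau\in[\tau_1,\bar\tau]$. If a trajectory has infinitely many special steps and $v^k>\frac13$ for all large $k$, then $\tau=\tau_*$ and $\mathcal M$ is immortal.*

**Proof.** Divide the first two coordinates of (2.1) by $R$, so that $\xi^k,\mu^k,\sigma^k,E^k$ refer to $z$. Consider only large $k$, for which the second term of (5.1) vanishes locally. On $[-2,2]^2$, define the even convex function
$$g(z)=\eta_*\max\{|z_1|,|z_1-z_2|\}+R^{-2}(|z_1-z_2|+Lh(z)),$$
with $g=\infty$ elsewhere. Then $\xi^k-f^k\in\partial g(z^k)$, where $f^k=O(L/R^2)$, and $f^k=0$ at ordinary steps. Fix a small $\epsilon>0$, and take $R$ so that $L/R^2\le\epsilon$ and $\|f^k\|\le\epsilon/4$.

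*Step 1: a local estimate.* Let $\mathcal N'=[0.4,1.6]\times[-0.3,0.3]$. Suppose that $z^k\in\mathcal N'$ and $\|\sigma^k\|,\|\sigma^{k+1}\|\le\epsilon'$, where $\epsilon'\ge\epsilon$ is small. By (2.2),
$$\xi^k=\eta z^k+\mu^k+O(\epsilon'),\qquad-\xi^{k+1}=\eta z^k-\mu^k+O(\epsilon').$$
Near $\mathcal N'$, the first term of $g$ equals $\eta_*(z_1+(-z_2)_+)$. So both vectors lie within $O(\epsilon')$ of $\{\eta_*\}\times[-\eta_*,0]$. Therefore
$$\eta z_1^k=\eta_*+O(\epsilon'),\qquad\mu_1^k=O(\epsilon'),\qquad\eta z_2^k+|\mu_2^k|\le O(\epsilon').$$
In particular, $\eta\ge\eta_*/2$. If $z_2^k<-\epsilon'$, both vectors lie within $O(\epsilon')$ of $(\eta_*,-\eta_*)$. This gives $z_1^k+z_2^k=O(\epsilon')$, which is impossible in $\mathcal N'$. We conclude that
$$z^k=(\eta_*/\eta,0)+O(\epsilon'),\qquad\mu^k=O(\epsilon'),\qquad\xi_2^k=O(\epsilon').\tag{5.4}$$
The symmetric statement holds in $-\mathcal N'$.

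*Step 2: the estimate eventually holds at every step.* Call a special step $k$ *calm* if $\|\sigma^k\|,\|\sigma^{k+1}\|\le\epsilon$. Suppose that no calm step lies strictly between $j$ and $k$. In Lemma 2.1(b), charge the error $\|f^i\|^2\le\epsilon^2/16$ of each special step $j<i<k$ to one of $\sigma^i,\sigma^{i+1}$ whose norm exceeds $\epsilon$. Each is charged at most twice, so
$$g(z^k)+E^k\le g(z^j)+E^j-\tfrac18\sum_{j<i\le k}\|\sigma^i\|^2+\tfrac1{16}\epsilon^2.\tag{5.5}$$
The left side is bounded below. If there were only finitely many calm steps, then $\sigma^k\to0$, and all late special steps would be calm. So there are infinitely many calm steps.

By (5.4), the values of $g(z^k)+E^k$ at calm steps differ by $O(\epsilon)$. Applying (5.5) between consecutive calm steps gives $\sigma^k=O(\sqrt\epsilon)$ for all large $k$. Starting from a calm step, we can now apply Step 1 inductively with $\epsilon'=O(\sqrt\epsilon)$. Indeed, $(\eta_*/\eta,0)$ is within $O(\epsilon)$ of $\mathcal N$, so each next iterate lies in $\pm\mathcal N'$. Thus the signs $s_k$ of $z_1^k$ eventually alternate, and $z_2^k,\xi_2^k=O(\sqrt\epsilon)$.

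*Step 3: errors in the computation vanish.* Write the subgradient of $\Theta$ used at step $k$ as a convex combination of subgradients of its active entries. Let $\omega_k$ be the weight of the entry containing $\varphi_{s_k}$. Since $|z_2^k|<\frac1{16}$, the function $h$ is locally independent of $z_2$. By (F2),
$$s_k\xi_2^k=-\eta_*\vartheta_k-R^{-2}(1-\omega_k),$$
where $\vartheta_k\in[0,1]$, and $\vartheta_k=1$ if $s_kz_2^k<0$. Because $|\xi_2^k|<\eta_*$, we have $s_kz_2^k\ge0$. Hence
$$s_k(\xi_2^k-\eta z_2^k)\le-R^{-2}(1-\omega_k)-\eta|z_2^k|.$$
Lemma 2.1(c) now gives $\omega_k\to1$ and $z_2^k\to0$.

Whenever $\omega_k>0$, we have $0\le(\psi_{s_k}-\varphi_{s_k})(w^k,y^k)\le|z_2^k|$. So $w^k$ approaches the sets $U$, and the constraint $w\in W$ is eventually inactive. By (5.3), a diagonal argument gives a limit of time shifts of the trajectory. Subdifferentials have closed graphs, so the $w$-part of this limit solves (2.1) and passes $\Gamma_+$ and $\Gamma_-$ alternately. Theorem 4.5(a) completes the proof. □

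### 5.3 The cell

In this subsection, $\xi^k,\lambda^k,E^k$ refer to $y$, and previous iterates are assumed to lie in $\mathcal X$. Let $\pi^k$ be $-\delta$ times the multiplier of the coordinate $\delta(u-\bar u)$. Let $p^k,\tilde p^k\ge0$ be the multipliers of $|y|\le u$ and $u\le Y$ in the $k$-th subproblem. Then (2.1) gives
$$\pi^k=\pi^{k-1}+\gamma\delta^2(u^k-\bar u),\qquad|p^k-\tilde p^k-\pi^{k-1}|\le4\delta^2Y.\tag{5.6}$$
The optimality condition for $v$ gives
$$v^k=\operatorname{proj}_{[0,1]}\Big(v^{k-1}-\frac{q^k}{\tau S^2}\Big),\qquad 1-K_1\ell\chi^k\le q^k\le K_0-K_1\ell\chi^k.\tag{5.7}$$
Here $\chi^k\in[0,1]$ equals $0$ if $|y^k|<\ell$, and equals $1$ if $|y^k|>2\ell$.

Call a step *driven by $e$* if
$$\xi^k\in\partial|y^k-e|+(p^k+K_1\chi^k)\,\partial|y^k|,\tag{5.8}$$
and *free* if this holds with $e=0$. Ordinary steps are free.

Put $c^k=1+(p^k-\tilde p^k)_+$. By (5.6), $|c^k-c^{k-1}|\le10\delta^2Y$. Since $p^k\tilde p^k=0$ unless $|y^k|=Y$, free steps satisfy
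$$\xi^ky^k\ge c^k|y^k|,\qquad\text{and}\qquad|\xi^k|\le c^k\ \text{ if }|y^k|<\ell.\tag{5.9}$$

**Lemma 5.2** *Let $\bar u$ and $\delta^2Y/\bar u$ be sufficiently small, let $1<\ell<Y$, and let $\tau\in[\tau_1,\bar\tau]$.*

*(a) While $|\pi^k|\le\Pi$, three consecutive steps with $|y^k|\le4\bar u$ occur within any $O(1+\Pi/\delta^2)$ steps.*

*(b) Suppose an interval of free steps begins at $j$ with three such steps. Throughout that interval, $|y^k|\le\frac1{20}$ and $|\lambda^k|\le c^k+1$, and $\sum|y^k|=O(1+|\lambda^j|^2)$. The bound on $\lambda^k$ is asserted for $k>j$.*

**Proof.** (a) On any other triple of steps, $\sum(u^k-\bar u)>\bar u$. By (5.6), each such triple increases $\pi$ by more than $\gamma\delta^2\bar u$.

(b) Put $\epsilon=4\bar u$, $D=(3+2/\gamma)\epsilon$ and $d^k=|\lambda^k|-c^k$. Choose $\bar u$ so that $(D+\epsilon)/\tau_1\le\frac1{20}$, and assume $10\delta^2Y\le\epsilon$. We shall use
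$$|\lambda^k-\xi^k|\le|y^{k-1}|+2|y^k|.\tag{5.10}$$
It gives $d^{j+1},d^{j+2}\le D$. We prove $|y^k|\le\frac1{20}$ and $d^k\le D$ for $k\ge j+3$ by induction.

Suppose $y^k>0$; the negative case is symmetric. Then $\xi^k\ge c^k\ge1$, so $\lambda^{k-1}\ge\frac{19}{20}$. By (5.10), $\xi^{k-1}>0$, and hence $y^{k-1}\ge0$. Thus $\tau y^k\le\lambda^{k-1}-c^k\le D+\epsilon$, which is the first bound.

Suppose $d^k>0$, say $\lambda^k>c^k$. Then (5.10) gives $\xi^k,\xi^{k-1}>0$, so $y^k,y^{k-1}\ge0$. It follows that
$$y^k+y^{k-1}\ge\lambda^{k-1}-\xi^k\ge d^k.$$
Since $\lambda^k=\lambda^{k-2}-\gamma(y^k+y^{k-1})$, we get $(1+\gamma)d^k\le D+2\epsilon$, and so $d^k\le D$.

Finally, Lemma 2.1(a) with $c=\frac12$ bounds the sum. □

We say that the cell is *at rest* if $|y|\le1$, $|\lambda|\le3$ and $-1\le\pi\le\delta$.

**Lemma 5.3** *There are positive constants $N_0,\kappa,c_1,c_2$, depending only on $\gamma,\tau_1,\tau_*$, with the following property. Let $\tau=\tau_*$ and $K_1\ge1$, and take $Y,1/\delta,S$ sufficiently large in turn. Suppose a cell at rest is driven by the $N_0$ values (4.2), and then has free steps. For one of the choices $t_i=\pm1$:*

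*(a) $|y^k|>2\ell$ on at least $c_2/\delta^2$ steps;*

*(b) after $O(Y/\delta^2)$ steps, the cell is at rest and remains so while the steps are free.*

**Proof.** *Ignition.* With $\xi=0$, the scalar recursion (2.1) is the example in [6, Section 4]. Its characteristic polynomial is $(\zeta-1)(\tau\zeta+1-\tau)+\gamma\zeta$, which is negative at $-1$ and $0$ and positive at $1$. So its roots are $-\rho<-1$ and $\rho'\in(0,1)$. The eigenvector for a root $\zeta$ is $(1,-\gamma\zeta/(\zeta-1))$. The input $\xi^k$ acts in the direction $(1,-\gamma)$, which is not an eigenvector. In eigencoordinates we therefore have $y=y_++y_-$ and
$$y_+^k=-\rho y_+^{k-1}+a_+\xi^k,\qquad y_-^k=\rho'y_-^{k-1}+a_-\xi^k,\qquad a_+\neq0.$$
By (2.4), the quadratic form $E$ is negative on the unstable eigenvector. Also, (5.8) implies
$$\tau|y^k|\le|\lambda^{k-1}|+|y^{k-1}|+1.\tag{5.11}$$

Given $N_0$, use (5.11) to choose an integer $\kappa$ exceeding every value of $|y|$ reachable from rest in $N_0$ steps. Take $Y$ so that $\ell>\kappa$. For small $\delta$, (5.6) gives $p^k\le2\delta$ during the first $O(\log Y)$ steps, as long as $|y^k|<Y$. On the $j$-th driven step, therefore, $\xi=-t_i(-1)^j+O(\delta)$. For one sign of $t_i$, the driven steps end with $|y_+|\ge\frac12|a_+|\rho^{N_0-1}$.

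*Growth.* While $|y^k|<Y$, we have $|\xi^k|\le2+K_1$ and hence $y_-^k=O(K_1)$. If $|y^k|<\ell$, then $|\xi^k|\le2$. Otherwise, $|y_+^k|\ge\ell-O(K_1)$. Choose $N_0$ large, and then $\ell/K_1$ large. In both cases $|y_+|$ grows by a factor of at least $(1+\rho)/2$ per step.

So $|y|$ reaches $Y$ within $O(\log Y)$ steps. One step earlier, $|y_+|$ is at least a constant times $Y$, by (5.11). At that step $E^k\le-2c_3Y^2$, where $c_3>0$ depends only on $\gamma$ and $\tau_*$.

*Persistence.* On $[-Y,Y]$, put
$$g_k(y)=\big(1+(\pi^{k-1})_+\big)|y|+K_1\big(|y|-\ell(1+v^k)\big)_+,$$
with $g_k=\infty$ elsewhere. At the step just found, $g_k(y^k)=O(K_1Y)$, so $g_k(y^k)+E^k\le-c_3Y^2$. On free steps, $\xi^k$ is within $4\delta^2Y$ of $\partial g_k(y^k)$. Moreover, $g_k-g_{k-1}\le2\delta^2Y^2+K_1\ell|v^k-v^{k-1}|$ on $[-Y,Y]$.

For small $\delta$ and large $S$, Lemma 2.1(b) thus shows that $g_k(y^k)+E^k$ increases by at most $3\delta^2Y^2$ per step. It stays at most $-c_3Y^2/2$ on at least $c_3/(6\delta^2)$ steps. On these steps $(y^k)^2\ge c_3Y^2/2$. This proves (a), with $c_2=c_3/6$ and any rational $c_1\in(0,1)$ satisfying $8c_1^2<c_3$.

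*Return to rest.* On a free step with $|\lambda^{k-1}|>Y$, we have $y^k\lambda^{k-1}\ge0$. Hence $|\lambda^k|\le3Y$ throughout. If $\pi^{k-1}>5Y$, then $c^k>4Y$, so $y^k=u^k=0$. If $\pi^{k-1}<-4\delta^2Y$, then $u^k=Y$. Thus $-1\le\pi^k\le6Y$.

By Lemma 5.2(a), the conclusions of Lemma 5.2(b) hold after $O(Y/\delta^2)$ steps, with $\sum|y^k|=O(Y^2)$ thereafter. Whenever $\pi^{k-1}>4\delta^2Y$, we have $u^k=|y^k|$. By (5.6), $\pi$ therefore falls to at most $4\delta^2Y$ within another $O(Y/\delta^2)$ steps. It then stays below $O(\delta^2Y^2)$, which is at most $\delta$ for small $\delta$. So $c^k\le2$, and the cell is at rest. □

### 5.4 Proof of Theorem 3.1

For $\tau>\bar\tau$, global convergence follows from [6].

**Convergence.** Let $\tau\in[\tau_1,\bar\tau]$, and suppose that $\tau\ne\tau_*$ or $\mathcal M$ is mortal. Consider any trajectory from the time when (5.3) holds. By Lemma 5.2(a), there is a $T_0$, independent of $S$, such that any $T_0$ consecutive steps contain three consecutive steps with $|y^k|\le4\bar u$. Take $S$ so large that $v$ moves by less than $\frac16$ in $T_0$ steps.

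We claim that $v^k=0$ for all large $k$. If only finitely many steps are special, Lemma 5.2(b) gives $|y^k|<\ell$ eventually. Then $q^k\ge1$ in (5.7), and the claim follows.

If infinitely many steps were special, Lemma 5.1 would give a late step with $v^k\le\frac13$. By (F1), the next $T_0$ steps are ordinary, so Lemma 5.2(b) takes effect while $v\le\frac12$. By induction, each later step has $v\le\frac23$, is ordinary, has $|y^k|<\ell$, and does not increase $v$. This contradicts the assumption and proves the claim.

Thus all late steps are ordinary and have $v^k=0$. By Lemma 5.2(b), $\sum|y^k|<\infty$. The other constrained coordinates satisfy the hypothesis of Lemma 2.1(a):

- for $z$, scaled as in Lemma 5.1, $\langle\xi,z\rangle\ge5\|z\|_1\ge2\|z\|^2+\|z\|$;
- for $w$, $\langle\xi,w\rangle\ge K\|w\|_1\ge2\|w\|^2+\|w\|$;
- for $x_u=\delta(u-\bar u)$, once $|y|<\bar u$, $\xi x_u\ge3\delta Y|x_u|\ge2x_u^2+\delta Y|x_u|$.

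Hence $\sum\|x^k\|<\infty$. So $x^k\to0$ and $\lambda^k$ converges. Passing to the limit in the optimality conditions shows that the limit is a saddle point.

**Divergence.** Let $\tau=\tau_*$ and let $\mathcal M$ be immortal. Take $\delta^{-2}\ge P$, and let $T=O(Y/\delta^2)$ be a multiple of $P$ exceeding the time in Lemma 5.3(b).

Start with $y=\lambda_y=\pi=0$, $u=\bar u$ and $v=1$. Generate $(y^k,u^k,v^k)$ by (1.2), using as objective $|y-e^k|$ plus the second line of (5.1). Here $e^k$ is an output sequence as in Theorem 4.5(b). Once every $T$ steps we choose $t_i=\pm1$ as in Lemma 5.3, and otherwise we choose $t_i=0$. Each choice depends only on the past.

Over each such period, (5.7) and Lemma 5.3(a) give
$$\sum q^k\le K_0T-K_1c_1c_2Y/\delta^2\le0,$$
provided $K_1/K_0$ is large. So the sum of $q^k$ over any interval is at most $2K_0T$. By (5.7), for large $S$,
$$1-v^k\le\frac{2K_0T}{\tau_*S^2}\le\frac1{32}\qquad\text{for all }k.$$

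Take $w^k$ and its multipliers from Theorem 4.5(b), with these $t_i$. For the monitor, take $\mu^k=0$ and
$$z^k=(-1)^k\Big(1+\frac{L+1}{\eta_*R^2},\ 0\Big).$$
By (2.2), its scaled subgradient must be $\eta_*z^k$.

For large $R$, (F2) and (F3) apply. Since $w^k$ passes its gate, the entry of $\Theta$ containing $\varphi_\pm$ with sign $(-1)^k$ is active. Its subgradients supply the required $w$- and $y$-components and contribute nothing to $v$. The resulting scaled $z$-component can be taken as
$$(-1)^k\big[(\eta_*,0)+R^{-2}(1,-1)+R^{-2}(L,1)\big]=\eta_*z^k.$$
All optimality conditions of (1.2) therefore hold. The subproblems are strongly convex, so this sequence is a trajectory of the method. Since $z^k$ alternates, it does not converge. □

## 6 Conclusions

The threshold of the linearized ALM on a polyhedral problem lies between $0$ and $(2+\gamma)/4$. For rational $\gamma$, we have shown that no algorithm can always tell which end of this interval it is near. For $\gamma=1$, this means that no algorithm distinguishes problems on which every step size product below $1/\varepsilon$ is safe from problems on which some product below $4/3+\varepsilon$ fails.

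The result concerns exact arithmetic and convergence from every starting point. The nonconvergent trajectories we construct occur at a single parameter value and have specially chosen starting points. The result does not exclude useful bounds for restricted problem classes, or rules that adapt $\tau$ during the iteration. Our objective is not separable, and we leave open whether the same gap occurs for standard-form linear programs or for the full Jacobian splitting of [6].
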